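# The Hardness of Optimal Mutual Information Quantization from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Mumey and Gedeon states that one-sided and joint quantization for maximum mutual information are NP-complete for every fixed number $k\ge 2$ of classes. We derive both cases from a single one-line inequality. The NP-hardness proof is unconditional. The membership proof treats the final comparison of a mutual information with the threshold as free.

On a Turing machine this convention can be dropped for the threshold $\lg k$, which Mumey and Gedeon use, and for joint quantization with any threshold. For one-sided quantization with an arbitrary threshold we do not remove it. We show that doing so is equivalent to placing the comparison of products of integer powers in NP.

## 1 Introduction

Grouping the outcomes of a random variable into a few classes, while keeping what they reveal about a second variable, is a basic step in the analysis of neural codes [5] and in the information bottleneck method [12]. For finite random variables $X$ and $Y$, the quantity to be kept is

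$$I(X,Y)=H(X)-H(X|Y)=H(Y)-H(Y|X),$$

measured in bits. We use three textbook facts [3]:

- Further conditioning does not increase entropy.
- $I(X,Y)\le H(Y)$, with equality when $Y$ is a function of $X$.
- A variable with at most $k$ values has entropy at most $\lg k$, with equality exactly when it is uniform on $k$ values.

A *quantizer* of $Y$ is a conditional distribution $q(z|y)$ on classes $z\in\{1,\dots,N\}$, and $Y_N$ denotes its output. A map $g$ from outcomes to classes is a *deterministic* quantizer. In *one-sided quantization* the objective is $I(X,Y_N)$. In *joint quantization* a second quantizer $q'$ produces $X_M$ from $X$, so that

$$p(x,y,w,z)=p(x,y)\,q'(w|x)\,q(z|y),$$

and the objective is $I(X_M,Y_N)$.

Mumey and Gedeon [11] reduce balanced partitioning to both problems, using a diagonal distribution and the threshold $\lg k$. We keep their instance. Their analysis has one extremal lemma and one converse argument for each problem, and it imports from [8] the generic determinism of optimal one-sided quantizers. They do not argue membership in NP.

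Later work shortens parts of this. Kovačević, Stanojević and Šenk [10] treat what amounts to the one-sided diagonal problem in one paragraph, using the equality case of $I\le H$; see also [2]. Geiger and Amjad [9] prove that deterministic quantizers are optimal in both problems. For the joint problem they decompose both stochastic matrices and apply joint convexity of divergence. They also analyze diagonal distributions by data processing. Combining [9] and [10] gives the shortest earlier route to the whole theorem that we know.

Our proof rounds just one quantizer, against an arbitrary second variable. That step proves hardness of both problems at once, without ever examining the quantizer of $X$, and it also supplies the certificates for membership. It needs no convexity of divergence, no data processing step, and no converse to the equality case of $I\le H$. The ingredients are standard, and for one-sided hardness alone the argument of [10] is equally short. The saving is in the theorem as a whole.

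The proof consists of Lemma 2.1 and Theorem 2.2. Section 2.3 is a supplement on the bit cost of the final comparison, which [11] does not consider.

## 2 Results

### 2.1 A Bound on Every Quantizer

**Lemma 2.1** *Let $U$ be any finite random variable, and let $Y_N$ be obtained from $Y$ by a quantizer $q$, so that $p(u,y,z)=p(u,y)q(z|y)$. Then some map $g$ into $\{1,\dots,N\}$ satisfies*

$$I(U,Y_N)\le I(U,g(Y)).$$

*Proof.* Draw a random map $G$, independently of $(U,Y)$, by choosing each value $G(y)$ from $q(\cdot|y)$. Then $(U,G(Y))$ has the same distribution as $(U,Y_N)$. Conditioning on $G$ as well gives

$$I(U,Y_N)\le H(U)-H(U\,|\,G(Y),G)=\sum_g \Pr[G=g]\;I(U,g(Y)).$$

Some $g$ attains at least this average. ∎

The conclusion is known [9]. Representing a stochastic matrix by a random map goes back at least to Davis [4], and revealing the random choice is a standard way to prove that mutual information is convex in the channel.

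### 2.2 The Decision Problems

An instance consists of a table $p(x,y)$ of rationals and a threshold $s=\alpha\lg t$, with $\alpha$ rational and $t$ a positive integer. All numbers are written in binary. This format includes $\lg k$ and every rational threshold. The numbers of classes are fixed.

**$N$-QUANT:** Does some quantizer achieve $I(X,Y_N)\ge s$?

**$M\cdot N$-QUANT:** Does some pair of quantizers achieve $I(X_M,Y_N)\ge s$?

We call such a problem NP-complete *with free comparison* if two conditions hold. It is NP-hard in the ordinary sense. It also has a polynomial-time verifier, provided we do not charge for the last step, which compares the mutual information of an explicit table with $s$.

We reduce from the NP-complete problem PARTITION [7]: can given positive integers be split into two groups of equal sum?

**Theorem 2.2** *For every fixed $k\ge2$, the problems $k$-QUANT and $k\cdot k$-QUANT are NP-hard, even for $s=\lg k$. With free comparison they are NP-complete.*

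*Proof.* Put $U=X$ for the one-sided problem and $U=X_k$ for the joint problem. In both cases the objective is $I(U,Y_k)$, and Lemma 2.1 applies.

*Membership.* The lemma replaces the quantizer of $Y$ by a map $g$ without loss. In the joint problem, a second application, with $g(Y)$ as the fixed variable, does the same for the quantizer of $X$. The verifier guesses the map or maps, adds up the quantized table, and compares its mutual information with $s$.

*Hardness.* Take an instance $r_1,\dots,r_n$ of PARTITION with sum $2B$, and append $k-2$ further weights equal to $B$. Let $X=Y$ take the value $i$ with probability $r_i/(kB)$, and set $s=\lg k$.

A map $g$ makes $g(Y)$ uniform on the $k$ classes exactly when every class has weight $B$. Each appended weight then fills a class alone. So such a map exists if and only if the PARTITION instance is solvable.

If such a $g$ exists, apply it to $Y$, and in the joint problem also to $X$. The objective equals $H(g(Y))=\lg k$. Conversely, if any quantization reaches $s$, the lemma gives a map $g$ with

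$$\lg k\;\le\; I(U,Y_k)\;\le\; I(U,g(Y))\;\le\; H(g(Y)),$$

so $g(Y)$ is uniform. ∎

**Corollary 2.3** *For fixed $M,N\ge2$, the problem $M\cdot N$-QUANT is NP-hard. With free comparison it is NP-complete.*

*Proof.* By symmetry assume $M\ge N$. Repeat the proof with $k=N$ and $U=X_M$. It only requires that at least $k$ classes be available for $X$. ∎

### 2.3 The Cost of the Comparison

As [10] points out for related problems, comparing an entropy with a threshold is not obviously feasible on a Turing machine. The relevant question here is the following.

**LOG-SIGN:** Given positive integers $a_1,\dots,a_m$ and integers $b_1,\dots,b_m$ in binary, is $\Lambda=\sum_j b_j\lg a_j\ge0$?

This is the problem of comparing two products of integer powers. Etessami, Stewart and Yannakakis [6, Proposition 3.7] prove two facts about it:

- For each fixed $m$, it is in P. This rests on the Baker–Wüstholz bound [1], and they credit the observation to Shub.
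- For unrestricted $m$, it is in P if the Lang–Waldschmidt conjecture or Baker's refinement of the abc conjecture holds.

We know of no unconditional proof that LOG-SIGN is in NP.

**Proposition 2.4** *Fix $k,M,N\ge2$. In the ordinary Turing model:*

1. *$k$-QUANT and $k\cdot k$-QUANT restricted to $s=\lg k$ are NP-complete.*
2. *$M\cdot N$-QUANT with arbitrary $s$ is NP-complete. In particular, so is $k\cdot k$-QUANT.*
3. *$k$-QUANT with arbitrary $s$ is NP-complete if and only if LOG-SIGN is in NP.*

*Proof.* Hardness has been proved, so only membership is at issue.

(1) We use the test from [10]. The value $H(g(Y))-H(g(Y)|U)$ reaches $\lg k$ exactly when $g(Y)$ is uniform and determined by $U$. This means that each column of the quantized table sums to $1/k$ and each row has at most one nonzero entry. Both conditions can be checked in polynomial time.

(2) Write $D(a)=a\lg a$, with $D(0)=0$. Scale the quantized table to integers $c_{uv}$, with total $T$, row sums $c_{u\bullet}$ and column sums $c_{\bullet v}$. Its mutual information $I$ satisfies

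$$T\,(I-s)=D(T)+\sum_{u,v}D(c_{uv})-\sum_u D(c_{u\bullet})-\sum_v D(c_{\bullet v})-T\alpha\lg t. \tag{$*$}$$

After the denominator of $\alpha$ is cleared, testing $I\ge s$ is an instance of LOG-SIGN with at most $MN+M+N+2$ terms. This number is fixed, so the test is in P by [6].

(3) If LOG-SIGN is in NP, the verifier guesses $g$ together with a certificate that $(*)$ is nonnegative.

For the converse we reduce LOG-SIGN to $k$-QUANT. For positive integers $u,v$ put

$$d(u,v)=D(u+v)-D(u)-D(v).$$

This is $u+v$ times the entropy of the distribution proportional to $(u,v)$. The identities

$$D(1)=0,\qquad D(2a)=2D(a)+2a,\qquad D(a+1)=D(a)+d(a,1),$$

applied along the binary digits of $a$, express $D(a)$ as an integer plus a nonnegative combination of values of $d$. The same holds for $-D(a)$, since for $L$ the bit length of $a$,

$$-D(a)=D(2^L-a)+d(a,2^L-a)-L2^L.$$

Each term $-b_j\lg a_j$ is a nonnegative rational multiple of $D(a_j)$ or of $-D(a_j)$. Hence in polynomial time we can write

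$$-\Lambda=\sum_i\lambda_i\,d(u_i,v_i)-c,$$

with rational $c$ and rational $\lambda_i>0$. Adding $d(1,1)-2=0$ ensures that the sum is nonempty.

Let $W=2\sum_i\lambda_i(u_i+v_i)$. Form a two-column table with the rows $\lambda_i(u_i,v_i)/W$ and $\lambda_i(v_i,u_i)/W$ for every $i$. Then $H(Y)=1$ and $H(Y|X)=2(c-\Lambda)/W$, so

$$I(X,Y)=1-\frac{2c}{W}+\frac{2\Lambda}{W}.$$

Since $Y$ has only two values, it can be kept intact, and by data processing no quantizer does better. So the rational threshold $s=1-2c/W$ is attainable exactly when $\Lambda\ge0$. ∎

## 3 Discussion

Theorem 2.2 and Corollary 2.3 cover the same problems and numbers of classes as [11], and they allow stochastic quantizers throughout. The two kinds of quantization need only one argument because the bound $I(U,g(Y))\le H(g(Y))$ does not depend on what $U$ is.

One reading of the theorem is not proved here or in [11]: that $k$-QUANT is in NP on a Turing machine when the threshold is arbitrary. By Proposition 2.4, this follows from either conjecture quoted above, and any unconditional proof would put LOG-SIGN in NP. The obstacle is arithmetic. It is already present when $Y$ has two values and there is nothing to optimize.

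## References

[1] A. Baker and G. Wüstholz. Logarithmic forms and group varieties. *J. Reine Angew. Math.*, 442:19–62, 1993.

[2] F. Cicalese, L. Gargano, and U. Vaccaro. Bounds on the entropy of a function of a random variable and their applications. arXiv:1712.07906, 2017.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[4] A. S. Davis. Markov chains as random input automata. *Amer. Math. Monthly*, 68(3):264–267, 1961.

[5] A. G. Dimitrov and J. P. Miller. Neural coding and decoding: communication channels and quantization. *Network: Computation in Neural Systems*, 12(4):441–472, 2001.

[6] K. Etessami, A. Stewart, and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans. Comput. Theory*, 6(2), 2014. arXiv:1304.5429.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

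[8] T. Gedeon, A. Parker, and A. G. Dimitrov. Information distortion and neural coding. *Canadian Applied Math. Q.*, 2003.

[9] B. C. Geiger and R. A. Amjad. Hard clusters maximize mutual information. arXiv:1608.04872, 2016.

[10] M. Kovačević, I. Stanojević, and V. Šenk. On the hardness of entropy minimization and related problems. arXiv:1207.1238, 2012.

[11] B. Mumey and T. Gedeon. Optimal mutual information quantization is NP-complete. Manuscript, Montana State University, 2003.

[12] N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference on Communication, Control and Computing*, 1999.
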